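# A Direct Proof of NPO-Completeness with Respect to Neighborhood Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Jacobson proved that MAX Weighted Boolean SAT (MWBS), MAX Clause Weighted SAT (MCWS), and Zero-One Integer Programming (ZOIP) are NPO-complete with respect to neighborhood transformations. This paper gives a short, self-contained proof of their theorem. One weighted graph is read off the Turing machine that evaluates solutions, and each of the three problems is used only to express independence in that graph. Cook's theorem, Boolean circuits, and gadgets with auxiliary variables are not needed. The same graph gives completeness for weighted independent set, for weighted clique, and for both satisfiability problems restricted to clauses with at most two literals or with exactly three literals.

**Key words:** Computational complexity, Local search algorithms, Neighborhood transformations, Independent sets

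## 1. Introduction

A local search algorithm can stall at an *L-local*, a solution that is optimal within its neighborhood but not globally. To compare how hard it is to avoid L-locals in different problems, Armstrong and Jacobson (2006) introduced *neighborhood transformations*. Such a transformation embeds the solutions of one problem, in their original order, at the top of the solution space of another. Their main theorem is that every problem in NPO neighborhood transforms to each of MWBS, MCWS, and ZOIP. Hence, an efficient neighborhood function with few L-locals for one of these problems would yield one for all of NPO.

Their proof is a chain of transformations. The first, adapted from Ausiello et al. (1995), reaches MWBS through a refined form of Cook's theorem in which computations correspond one-to-one to satisfying assignments. The second passes to clauses with three literals, and its proof is deferred to Armstrong (2002). A gadget with two new variables and seven clauses per variable then leads to MCWS, and a fourth transformation leads to ZOIP. The textbook route to 3-SAT through circuits (Arora and Barak, 2009) could be used to merge the first two steps. That route still requires the table of a computation to be coded in bits, its update rule to be built from gates, and the gates to be converted into clauses.

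This paper uses the table directly. A neighborhood transformation tolerates extra solutions as long as they rank last, so no formula has to force a solution to be a computation. It is enough to cut the possible tables into small tiles, forbid pairs of tiles that disagree, and pay a large fixed reward for each chosen tile. Whole computations then outrank everything else. The only constraints have the form "not both of these two," which each target problem expresses immediately. In particular, clauses with at most two literals suffice. Completeness of weighted independent set and weighted clique, for which Armstrong and Jacobson (2006) refer to Armstrong (2002), comes with no further work.

The individual devices are known. Computation tables go back to Cook (1971) and Levin (1973), and the deterministic form used here is in Papadimitriou (1994). Weighting output bits by powers of two is the method of Krentel (1988), Orponen and Mannila (1987), and Ausiello et al. (1995). Consistency graphs on partial assignments appear in Karp (1972) and Feige et al. (1996). They are applied to short Turing machine computations in parameterized complexity (Cai et al., 1997; Cygan et al., 2015).

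The closest weighted construction is that of Sanghavi et al. (2009, Section VII of the arXiv version). They express maximum a posteriori estimation as a weighted independent set problem by joining inconsistent local assignments and adding a constant to every weight. Hu et al. (2026) also use a uniform reward to ensure that an optimal independent set leaves no cell empty. The encoding of independence by heavy clauses is standard (e.g., Iwata and Yoshida, 2015, Section 6), as is the padding of short clauses (Garey and Johnson, 1979). The contribution of this paper is to apply the weighted consistency graph to the computation table itself, and to show that this one construction replaces the whole chain above.

The paper has four further sections. Section 2 gives the definitions. Section 3 normalizes objective values and records what neighborhood transformations preserve. Section 4 constructs the graph and proves completeness. Section 5 contains closing remarks.

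## 2. Definitions and Background

The definitions follow Armstrong and Jacobson (2006). An *NPO problem* $A=(D_A,\mathrm{SOL}_A,m_A)$ has a set $D_A$ of instances and, for each instance $I$, a set $\mathrm{SOL}_A(I)$ of solutions. Instances and solutions are binary strings recognizable in polynomial time, and solutions have length at most $p(|I|)$ for a polynomial $p$. The objective value $m_A(I,s)$ is a rational number computable in polynomial time. All problems are taken to be maximization problems, since an objective function can be negated. Polynomial time refers, without loss of generality, to deterministic one-tape Turing machines.

A *neighborhood transformation* from $A$ to $B$ assigns to each instance $I$ of $A$ an instance $f(I)$ of $B$ and a one-to-one map $q:\mathrm{SOL}_A(I)\to\mathrm{SOL}_B(f(I))$. Given $I$, the maps $f$, $q$, and $q^{-1}$ must be computable in time polynomial in $|I|$, and the following conditions must hold:

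(a) membership in the image of $q$ is decidable in polynomial time;

(b) $m_A(I,s)\ge m_A(I,s')$ if and only if $m_B(f(I),q(s))\ge m_B(f(I),q(s'))$, so that both weak and strict inequalities are preserved;

(c) no solution outside the image of $q$ has a larger value than any solution in the image.

A problem in NPO is *NPO-complete with respect to neighborhood transformations* if every problem in NPO has such a transformation to it.

A *neighborhood function* assigns a set $\eta(I,s)$ of solutions to each solution $s$. A solution is an *L-local* if a strictly better solution exists but none lies in its neighborhood. The function $\eta$ is *polynomially computable* if a strictly better neighbor can be found, or shown not to exist, in polynomial time. It is *stable* if, in addition, the number of L-locals is polynomially bounded in $|I|$. The class PGS consists of the problems that have a polynomially computable neighborhood function without L-locals. The *order* of a solution is one plus the number of distinct objective values above its own. The class $\mathrm{NPO}^+$ consists of the NPO problems for which some solution of each instance can be produced in polynomial time.

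The target problems are listed next. All weights are written in binary.

**MWBS:** Given a Boolean formula with weighted variables, maximize the total weight of the true variables over all satisfying assignments.

**MCWS:** Given weighted clauses, maximize the total weight of the satisfied clauses over all assignments.

**ZOIP:** Maximize an integer linear function over the 0–1 vectors that satisfy given integer linear inequalities.

**MAX Weighted Independent Set (MWIS)** and **MAX Weighted Clique (MWC):** Given a graph with weighted vertices, maximize the total weight over all independent sets or all cliques, respectively.

The problems **MWB3S** and **MCW3S** are the restrictions of MWBS and MCWS to sets of clauses with exactly three literals each.

## 3. Basic Results Regarding Scores and Neighborhood Transformations

Let $I$ be an instance of a problem $A$ in NPO, and let $n=p(|I|)$. For a solution $s$, let $\hat s\in\{0,1,*\}^n$ be $s$ padded on the right with the symbol $*$. Proposition 1 replaces rational objective values by integers and places all other strings at the bottom.

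PROPOSITION 1. *There are a polynomial $\ell=\ell(|I|)$ and a score $v:\{0,1,*\}^n\to\{0,\dots,2^\ell-1\}$, with $v(x)$ computable from $I$ and $x$ in polynomial time, such that $v(x)=0$ unless $x$ is a padded solution, and*

$$v(\hat s)\ge v(\hat s')\iff m_A(I,s)\ge m_A(I,s')\qquad\text{for all }s,s'\in\mathrm{SOL}_A(I).$$

*Proof.* For some polynomial $b=b(|I|)$, every objective value has numerator and denominator less than $2^b$ in absolute value. Set $v(\hat s)=\lfloor 4^b(m_A(I,s)+2^b)\rfloor$, set $v(x)=0$ for all other $x$, and take $\ell=3b+1$. Then $0\le v<2^\ell$. Distinct objective values differ by more than $4^{-b}$, so they receive distinct scores in the same order. □

Proposition 2, due to Armstrong and Jacobson (2006), links neighborhood transformations to local search. It is not used in the completeness proof, and is proved here to make Corollary 1 self-contained.

PROPOSITION 2. *Suppose that $A$ neighborhood transforms to $B$.*

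(i) *If $B$ has a stable neighborhood function, then so does $A$. The same holds for polynomially computable neighborhood functions with at most $k$ L-locals.*

(ii) *If $A\in\mathrm{NPO}^+$ and a solution of order at most $k$ can be found in polynomial time for $B$, then the same can be done for $A$.*

*Proof.* By (b) and (c), the solutions strictly better than $q(s)$ are exactly the images of the solutions strictly better than $s$.

(i) Given $\eta$ for $B$, let $\eta'(I,s)=\{s':q(s')\in\eta(f(I),q(s))\}$. This set is searched by searching $\eta(f(I),q(s))$ and applying $q^{-1}$. Moreover, $s$ is an L-local exactly when $q(s)$ is. Hence, $I$ has no more L-locals than $f(I)$, whose length is polynomial in $|I|$.

(ii) The solutions $s$ and $q(s)$ have the same order. Find a solution $y$ of $f(I)$ of order at most $k$. If $y$ is in the image of $q$, return $q^{-1}(y)$. Otherwise, (c) shows that every solution of $I$ has order at most $k$, so return any one. □

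## 4. Transformations Built from Tiles

Fix $A$ in NPO and an instance $I$, and let $n$, $\ell$, and $v$ be as in Proposition 1. Choose a deterministic Turing machine, depending only on $A$, that computes $v$ on one two-way infinite tape. It starts at square $0$, with $I\#x$ written from that square onward. It halts within $T$ steps, leaving in square $i$ the binary digit of $v(x)$ with place value $2^i$, for $0\le i<\ell$. Here $T\ge |I|+n+\ell$ is a polynomial in $|I|$, and a halted configuration is repeated until time $T$.

The *label* of a square at a given time is its symbol, together with the state if the head is on that square. The labels form a fixed finite set $\Gamma$. Since the head moves at most one square per step, a fixed function $\delta:\Gamma^3\to\Gamma$ gives the next label of square $j$ from the current labels of squares $j-1$, $j$, and $j+1$. (On triples with more than one head, $\delta$ is arbitrary.)

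A *cell* is a pair $(t,j)$ of integers with $0\le t\le T$ and $|j|\le 2T-t$, and represents square $j$ at time $t$. Let $N$ be the number of cells. For $t\ge1$, the *parents* of $(t,j)$ are $(t-1,j-1)$, $(t-1,j)$, and $(t-1,j+1)$, all of which are cells. A *tile at* $(t,j)$ is defined as follows:

- For $t=0$, it gives this cell a label that square $j$ initially has for some $x$. There are three choices for each of the $n$ squares that hold $x$, and one choice elsewhere.
- For $t\ge1$, it gives any labels $\alpha,\beta,\gamma$ to the three parents, in order, and the label $\delta(\alpha,\beta,\gamma)$ to $(t,j)$.

Let $G=(V,E)$ be the graph whose vertices are the tiles, with two tiles adjacent if they give different labels to some cell. Each tile $u$ has weight $w(u)=2^\ell$, plus a bonus of $2^i$ if it is a tile at $(T,i)$, with $0\le i<\ell$, that places the symbol $1$ in that cell. The graph has $O(T^2)$ vertices, and $G$ and $w$ can be constructed in polynomial time.

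For $x\in\{0,1,*\}^n$, let $S_x$ be the set of $N$ tiles, one at each cell, that agree with the computation on $I\#x$. Proposition 3 shows that these are the heaviest independent sets.

PROPOSITION 3. *Each $S_x$ is an independent set of weight $N2^\ell+v(x)$. Every other independent set has weight less than $N2^\ell$.*

*Proof.* The tiles in $S_x$ agree with one another, and their bonuses sum to $v(x)$.

Let $S$ be any independent set. Distinct tiles at the same cell disagree somewhere, so $S$ has at most one tile at each cell. Its bonuses therefore sum to at most $2^\ell-1$. If $|S|<N$, then $w(S)\le(N-1)2^\ell+2^\ell-1<N2^\ell$. If $|S|=N$, then $S$ has a tile at every cell, and these tiles define a single labeling of the cells. Row $0$ is the initial row for some $x$, and each later row follows from the preceding one by $\delta$. By induction on $t$, the labeling is the computation on $I\#x$, so $S=S_x$. □

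Theorem 1 obtains the main result by writing $G$ as an instance of each target problem.

THEOREM 1. *MWBS, MCWS, ZOIP, MWIS, and MWC are NPO-complete with respect to neighborhood transformations. For MWBS and MCWS, clauses with at most two literals suffice.*

*Proof.* All five problems are in NPO. Use one Boolean variable $z_u$ for each tile $u$, and identify an assignment with the set of tiles whose variables are true. For every target problem, let

$$q(s)=S_{\hat s}.$$

This set is computed by running the machine. The solution $s$ can be read from its tiles in row $0$, so $q$ is one-to-one and has a polynomial time inverse. To test whether a set $S$ is in the image, check that its tiles in row $0$ spell a padded solution $\hat s$, and compare $S$ with $S_{\hat s}$. This proves (a).

Let $K=N2^\ell$. By Proposition 3, and because $v$ vanishes except on padded solutions, the instance $(G,w)$ of MWIS has the following property:

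$$q(s)\text{ has value }K+v(\hat s),\text{ and every solution outside the image of }q\text{ has value at most }K.\tag{1}$$

By Proposition 1, property (1) implies (b) and (c), whatever the constant $K$ may be.

The following instances have the same solutions and the same objective function as $(G,w)$, so they also satisfy (1):

- for MWBS, the formula $\bigwedge_{uu'\in E}(\bar z_u\vee\bar z_{u'})$, with weight $w(u)$ on $z_u$;
- for ZOIP, maximize $\sum_u w(u)z_u$ subject to $z_u+z_{u'}\le1$ for all $uu'\in E$;
- for MWC, the complement of $G$, with weights $w$.

For MCWS, take the clause $(z_u)$ with weight $w(u)$ for each tile, and the clause $(\bar z_u\vee\bar z_{u'})$ with weight $W=w(V)$ for each edge. An independent set $S$ has value $W|E|+w(S)$. Any other set violates an edge clause, so its value is at most $W(|E|-1)+W=W|E|$. Hence, (1) holds with $K$ increased by $W|E|$. □

Theorem 2 covers clauses with exactly three literals. No new variables are required.

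THEOREM 2. *MWB3S and MCW3S are NPO-complete with respect to neighborhood transformations, even if the three variables in each clause must be distinct.*

*Proof.* Start with the MWBS and MCWS instances above, which have at least three variables. For each clause with $r\le2$ literals, choose $3-r$ other variables of the instance. Replace the clause by the $2^{3-r}$ clauses obtained by appending these variables with every pattern of signs. For MCWS, each new clause inherits the old weight, and the weights of identical clauses are added.

An assignment falsifies none of the replacements if it satisfies the old clause, and exactly one otherwise. Thus, the MWBS instance keeps its solutions and values, while all values in the MCWS instance rise by the same constant. The map $q$ is unchanged, and (1) still holds for a suitable $K$. □

Corollary 1 recovers the consequences for local search.

COROLLARY 1. *Let $B$ be any problem in Theorem 1 or 2. If $B$ has a stable neighborhood function, then so does every problem in NPO. The same holds for polynomially computable neighborhood functions with at most $k$ L-locals and, in particular, for membership in PGS. If solutions of order at most $k$ can be found in polynomial time for $B$, then they can be found in polynomial time for every problem in $\mathrm{NPO}^+$.*

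*Proof.* Combine Theorems 1 and 2 with Proposition 2. □

## 5. Conclusion and Future Directions

This paper derived the NPO-completeness results of Armstrong and Jacobson (2006) from one graph and one map of solutions. The tiles carry the transition rule, the edges enforce agreement, and the weights rank incomplete computations and infeasible strings last.

The weights can be exponentially large, and this is unavoidable for these target problems. Condition (b) keeps distinct objective values distinct, and an NPO problem can have exponentially many of them, whereas polynomially bounded integer weights allow only polynomially many.

Other reductions also ask for a correspondence between solutions. For example, the tight solution-embedding reductions of Grüne et al. (2026) match optimal solutions element by element. It would be useful to know which constructions of that kind can be adapted to preserve the order of all solutions, since this could extend the list of problems that are complete with respect to neighborhood transformations.
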